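# Boosting by Markov resampling under label noise: Sharp memory thresholds for learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting by Markov resampling trains each base classifier on N examples, accepted or rejected with the help of the preceding classifier, and outputs a weighted vote. The hope is that a small N and many proposals give a fast learning rate on noisy data. We determine the best exponents that any such method can guarantee for linear classification. The answers hold for all one-pass learners with bounded memory, whatever their running time.

For every η > 0 and C there is a constant margin at which the following holds. A learner with ε^{−1+η} bits needs more than ε^{−C} examples to reach excess risk ε under bounded (Massart) noise, and more than ε^{−2+η} examples under random label flips. For arbitrary noise in a suitable fixed dimension, even ε^{−2+η} bits leave the sample size above ε^{−C}. These thresholds are sharp up to η. Thus, under bounded noise, resampling from polynomially many proposals has the same worst-case exponent as keeping the first N examples.

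The proofs rest on a general theorem: a learner with small memory sees only the low-degree part of the likelihood ratio. The theorem also gives the conjectured ε^{−2} dependence of memory for learning parity with noise, in a subexponential range of sample sizes.

**Keywords:** Boosting; Markov resampling; Label noise; Learning rate; Memory lower bound

## 1. Introduction

Ensemble methods can learn from a large data set while training each member on a small part of it (Breiman, 1999). Xu et al. (2015) trained the support vector machine (SVM) on examples chosen by a Markov chain whose acceptance probabilities depend on a preliminary classifier. Jiang, Zou, Xu, Xu, and Tang (2020) iterated this idea. In round t they draw N examples with the help of the classifier from round t − 1, train an SVM, and add it to a vote. Their aim is learning from large noisy data, and they state a rate of order (ln T)/T after T rounds with N fixed.

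Behind this work lies a basic question. **On noisy data, how much can be gained by looking at many examples while holding only a few?**

Without noise the gain is as large as possible. The Perceptron holds one vector and has error O(1/(γ²n)) after n examples with margin γ (Freund & Schapire, 1999). With bounded noise, a rate close to 1/n remains available to a learner that stores all its data (Massart & Nédélec, 2006). Under random label flips, the known online methods need about γ^{−2}ε^{−2} examples for excess risk ε (Diakonikolas & Zarifis, 2024; Chandrasekaran, Kontonis, Stavropoulos, & Tian, 2024). Diakonikolas, Diakonikolas, Kane, Wang, and Zarifis (2023) proved a lower bound of about γ^{−1/2}ε^{−2} for efficient statistical query algorithms. Statistical query bounds are also known for reaching the Bayes risk under bounded noise (Chen, Koehler, Moitra, & Yau, 2020; Diakonikolas, Kane, Kontonis, Tzamos, & Zarifis, 2022). That model does not directly cover a learner that holds N examples and compares them with one another.

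Lower bounds for learners with bounded memory were developed by Shamir (2014), Steinhardt, Valiant, and Wager (2016), Raz (2016), and Garg, Raz, and Tal (2018). The extractor method of the last paper excludes memory up to the square of the logarithm of the number of hypotheses. In our problems this is only polylog(1/ε). Garg, Kothari, Liu, and Raz (2021) gained a factor 1/ε for labels with bias ε, and conjectured that 1/ε² is the truth for parities. Bounds for the needle problem (Lovett & Zhang, 2023) concern the product of memory and sample size, so they allow a steady improvement as memory grows. Andoni, Burns, Li, Mahabadi, and Woodruff (2020) studied the space needed for the SVM objective on worst-case streams.

We show that for noisy linear classification the dependence on memory has a threshold. Our contributions are the following.

- We find the memory needed for fast rates under random flips, bounded noise and arbitrary noise. The bounds cover every acceptance rule and every base learner, and the vote may have any length.
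- We prove a general lower bound that reduces a streaming learner to a low-degree polynomial. It excludes memory up to the reciprocal of the χ²-information in one example, which is the scale of the statistical sample size.

Section 2 gives the model. Section 3 states the results, and Section 4 gives the matching algorithms. Section 5 discusses the method and its limits, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and definitions

Let ρ be a distribution on 𝒵 = 𝒳 × {−1, +1}. The misclassification rate of f is L(f) = P{f(x) ≠ y}. Its *excess risk* is L(f) minus the least misclassification rate of a halfspace. For a learned classifier we take the expectation over the training data and the internal randomness.

**Definition 1.** Suppose that ‖x‖ ≤ 1 and |⟨v, x⟩ − b| ≥ γ almost surely, where ‖v‖ = 1 and |b| ≤ 1. Put f_c(x) = sign(⟨v, x⟩ − b). We say that ρ has *margin γ and bounded noise* if P{y ≠ f_c(x) | x} ≤ 1/3 almost surely. It has *margin γ and random flips* if this probability equals 1/4.

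In both cases f_c is the Bayes classifier, and

$$L(f)-L(f_c)\ge \tfrac13\,\mathrm P\{f(x)\ne f_c(x)\}. \tag{1}$$

**Definition 2.** An *S-bit learner with n examples* receives a query point x and a random seed ω. It then reads independent examples z₁, …, z_n from ρ, once and in order. It keeps a state M_t ∈ {0,1}^S, updated by

$$M_t=u_t(M_{t-1},z_t,x,\omega).$$

The initial state is a function of (x, ω), and the prediction is a function of (M_n, x, ω). All these functions are arbitrary.

The learner knows the query point from the start. This makes a lower bound stronger, and it lets the model include votes that are too long to store.

### 2.2. Markov resampling

A *Markov resampling scheme of size N* works as follows.

1. In round t it holds the previous training set D_{t−1}, which together with the seed determines the base function g_{t−1}. It also holds the part of D_t collected so far, and at most N further bits. Each training set has at most N examples.
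2. It draws independent proposals from ρ and accepts or rejects each by an arbitrary randomized rule.
3. It trains g_t on D_t and chooses a weight α_t, possibly after further draws.
4. Its final output is sign(Σ_t α_t g_t).

We write n for the total number of draws, and assume that each round makes at least one. We assume that each term α_t g_t(x) is computed in fixed-point arithmetic with O(N) bits.

To predict at a given x, it is enough to keep the running sum of these terms. Hence, if an example occupies b bits, the scheme is an S-bit learner with

$$S=O(Nb+\log n). \tag{2}$$

## 3. Memory and learning rate

We begin with an abstract problem. Let P₀ be a distribution on a finite set 𝒵, and let π be a prior on a finite parameter set. For each parameter w, let P_w = (1 + h_w)P₀ be a distribution with |h_w| ≤ G, where G ≥ 1. We write 𝔼 when w ∼ π and the examples come from P_w. We write 𝔼₀ when the examples come from P₀, independently of w.

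**Definition 3.** The family is *(k, κ, ξ)-hidden* if the following two conditions hold.

- **(H1)** For independent w, w′ ∼ π, we have 𝔼_{w,w′} |𝔼_{z∼P₀} h_w(z)h_{w′}(z)| ≤ ξ.
- **(H2)** For 1 ≤ j ≤ k and independent z₁, …, z_j ∼ P₀, the inequality 𝔼_w ∏_{i≤j} h_w(z_i)² ≤ κ^j fails with probability at most ξ.

The first condition says that different parameters are almost uncorrelated. In the second, κ measures the information in one example.

For the next three statements, fix such a family and integers n ≥ 2 and S ≥ 1 with

$$0<\xi\le (Gn)^{-16k}. \tag{3}$$

Define

$$r=\Big\lceil \frac{4S}{\log_2(1/\xi)}\Big\rceil,\qquad B_j=\Big[\binom{r+j}{j}\kappa^j\Big]^{1/2},\qquad e_{j,t}=\sum_{A\subseteq[t],\,|A|=j}\ \prod_{i\in A}h_w(z_i).$$

Since r ≤ S, we have

$$B_j\le(2S\kappa)^{j/2}. \tag{4}$$

**Proposition 1.** *Let t ≤ n, and let M be any function of z₁, …, z_t with at most 2^S values. For |ψ| ≤ 1 and 1 ≤ j ≤ k,*

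$$\big|\mathbb E_0[\psi(w,M)\,e_{j,t}]\big|\le B_j+4(Gn)^{-3k}.$$

**Proposition 2.** *Let M₀, …, M_n be the states of a learner whose query point and seed are fixed. Let φ = φ(w, M_n) ∈ [0,1]. There are functions ψ_t with |ψ_t| ≤ 1 such that*

$$\mathbb E\varphi=\sum_{j=0}^k\mathbb E_0[\varphi\, e_{j,n}]+\sum_{t=1}^n\mathbb E_0[\psi_t(w,M_{t-1})\,e_{k,t-1}].$$

Together they give the general lower bound.

**Theorem 1.** *Assume (3). For every S-bit learner with a fixed query point, and every φ(w, M_n, ω) ∈ [0,1],*

$$\Big|\mathbb E\varphi-\sum_{j=0}^k\mathbb E_0[\varphi\,e_{j,n}]\Big|\le nB_k+4n^{-2k}, \tag{5}$$

$$|\mathbb E\varphi-\mathbb E_0\varphi|\le\sum_{j=1}^kB_j+nB_k+\frac8n. \tag{6}$$

The sample size multiplies only B_k, which is exponentially small in k once Sκ is small. This is the source of the threshold.

We next need noisy margin problems that form a hidden family. For x, w ∈ {−1,1}^m and θ, λ ∈ (0,1), let

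$$\mathcal A_w=\{x:\langle w,x\rangle\ge\theta m\},\qquad \mathcal K_w=\{x:|\langle w,x\rangle|\le(1-\lambda)\theta m\}.$$

Let p be the uniform measure of 𝒜_w. For fixed θ, we have ln(1/p) = (I(θ) + o(1))m with I(θ) > 0. Under P₀, let x be uniform and let y be independent of x, with law ν(+1) = 1/4 and ν(−1) = 3/4. Margins refer to the unit vectors x/√m.

**Proposition 3.** *Let 0 < λ ≤ 1/20, k ≥ 1 and a > 0. There is θ > 0 such that, for all large m, there are distributions ρ_w and ρ′_w with the following properties.*

*(i) Both have margin λθ/2. The first has bounded noise and the second has random flips. Their Bayes classifier is +1 on 𝒜_w and −1 on 𝒦_w. Their marginals have density 1 on 𝒜_w and at least 1/2 on 𝒦_w, relative to the uniform measure. The uniform measure of 𝒦_w is at least 1 − p^{1−3λ}.*

*(ii) χ²(ρ_w ‖ ρ′_w) = O(p^{2−18λ}).*

*(iii) The family {ρ_w} is (k, p^{1−9λ}, p^a)-hidden with G = 4. This holds for the uniform prior. For every x₀, it also holds for the prior π_{x₀} that is uniform on {w : x₀ ∈ 𝒜_w}.*

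Our main results follow.

**Theorem 2 (bounded noise).** *For every η ∈ (0,1) and C ≥ 1 there are γ, ε₀ > 0 such that the following holds for ε ≤ ε₀, in a dimension O(ln(1/ε)). Every learner with*

$$S\le\varepsilon^{-1+\eta}\quad\text{and}\quad n\le\varepsilon^{-C}$$

*has excess risk greater than ε on some distribution with margin γ and bounded noise.*

**Theorem 3 (random flips).** *For every η ∈ (0,1) there are γ₀, ε₀ > 0 such that the following holds for γ ≤ γ₀ and ε ≤ ε₀, in a dimension O(γ^{−2} ln(1/ε)). Every learner with*

$$S\le\varepsilon^{-1+\eta}\quad\text{and}\quad n\le\gamma^{-2}\varepsilon^{-2+\eta}$$

*has excess risk greater than ε on some distribution with margin γ and random flips.*

**Theorem 4 (arbitrary noise).** *For every η ∈ (0,1) and C ≥ 1 there are d = O(C²/η²) and ε₀ > 0 such that the following holds for ε ≤ ε₀. Every learner with*

$$S\le\varepsilon^{-2+\eta}\quad\text{and}\quad n\le\varepsilon^{-C}$$

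*has excess risk greater than ε on some distribution whose marginal is uniform on a grid in ℝ^d.*

For fixed η, C and γ, an example in these constructions occupies O(ln(1/ε)) bits. We therefore obtain the answer for Markov resampling.

**Corollary 1.** *Let η ∈ (0,1) and C ≥ 1. For a small enough constant margin in (a) and (b), and a large enough constant dimension in (c), every Markov resampling scheme of size N has worst-case excess risk at least*

*(a) max(N, √n)^{−1−η} under random flips, for all large n;*

*(b) N^{−1−η} under bounded noise, for all large N and n ≤ N^C;*

*(c) N^{−1/2−η} under arbitrary noise, for all large N and n ≤ N^C.*

Theorem 1 also applies to learning parity with noise. Here w ∈ {0,1}^d is uniform. An example consists of a uniform x and a bit that equals ⟨w, x⟩ mod 2 with probability 1/2 + ε.

**Corollary 2.** *Let ε ≤ 1/10 and 2 ≤ n ≤ 2^{√d/10}. A one-pass algorithm with at most d²/(6400 ε² log₂ n) bits identifies w with probability 2^{−Ω(√d)}.*

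**Remark 1.** With N fixed, Corollary 1(a) excludes every rate n^{−1/2−c}, c > 0, that is uniform over a small enough margin class. Since a scheme of size N is also a scheme of any larger size, part (b) likewise excludes every rate n^{−c} under bounded noise. So the rate (ln T)/T cannot hold uniformly on these classes with a bounded number of draws per round.

Theorem 3 of Jiang et al. (2020) has an approximation assumption and distribution-dependent constants, so our examples are not literal counterexamples to it. Its proof does not establish that rate, however. The last step bounds a sum containing a term of order at least n^{−1/2} by (ln n)/n.

**Remark 2.** Garg et al. (2021) proved the memory bound Ω(d²/ε) for noisy parity and conjectured Ω(d²/ε²), which is the cost of storing a sufficient sample. Corollary 2 improves their bound when 1/ε is much larger than log n. It reaches the conjectured value up to the factor log n. Their theorem covers exponentially many examples, and ours does not.

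## 4. Algorithms

### 4.1. Keeping the first N examples

Store the first N examples and minimize the number of training errors over halfspaces in ℝ^d. The excess risk is O((d ln N)/N) under bounded noise (Massart & Nédélec, 2006), and O(√(d/N)) under arbitrary noise (Shalev-Shwartz & Ben-David, 2014). At a fixed margin, the dimensions in Theorems 2–4 are at most logarithmic in 1/ε. Hence the memory exponents in all three theorems are sharp.

### 4.2. Keeping one vector

Under random flips, the corrected loss of Natarajan, Dhillon, Ravikumar, and Tewari (2013) gives the other side of Theorem 3. Put x̃ = (x, 1), start at v = 0, and take gradient steps with

$$\nabla=-y\tilde x\Big(\tfrac32\mathbf 1\{y\langle v,\tilde x\rangle<1\}+\tfrac12\mathbf 1\{-y\langle v,\tilde x\rangle<1\}\Big).$$

Averaging over the flip shows that ∇ is an unbiased subgradient of the noise-free hinge risk. Its norm is at most 2√2, and some vector of norm at most √2/γ has zero noise-free hinge risk.

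The standard bound for stochastic gradient descent (Shalev-Shwartz & Ben-David, 2014, Chapter 14) now gives the averaged iterate an excess risk of at most 2/(γ√n). On the grids used here the computation needs O(d log n) bits. So the sample size γ^{−2}ε^{−2} in Theorem 3 is sharp up to ε^η whenever the memory allows one vector to be stored.

**Table 1.** Best worst-case excess risk with memory for N examples and N ≤ n ≤ N^C draws, up to η in the exponent.

| Labels | Excess risk | Attained by |
|---|---|---|
| No noise, margin (known) | 1/n | Perceptron |
| Random flips, margin | min(1/N, 1/√n) | Section 4.1 or 4.2 |
| Bounded noise, margin | 1/N | Section 4.1 |
| Arbitrary, fixed dimension | 1/√N | Section 4.1 |

## 5. Discussions and explanations

### 5.1. Explanation of the threshold

An S-bit state can have noticeable correlation with only as many products h_w(z_{i₁})⋯h_w(z_{i_j}) as can be formed from about r examples. These products are nearly orthogonal as functions of w, so their contributions add in squares. This is Proposition 1, which does not use the order of the stream.

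The order enters in Proposition 2. Every term of degree above k extends a term of degree exactly k at some time, and that term must pass through the state at that time. One small level therefore controls all higher levels.

### 5.2. Sources of the tools

The expansion by the number of examples involved is the samplewise low-degree expansion of Brennan, Bresler, Hopkins, Li, and Schramm (2021). Bounds on the Fourier levels of short messages were used for communication and streaming problems by Gavinsky, Kempe, Kerenidis, Raz, and de Wolf (2008) and by Kapralov and Krachun (2019). Lemma 1 is a simple relative of a theorem of Füredi and Tuza (1985).

Small caps of the cube are the hard instances of Diakonikolas et al. (2023). Hiding a direction by matching moments is the method of Diakonikolas, Kane, and Stewart (2017), which Diakonikolas et al. (2022) applied to small caps under bounded noise. To our knowledge, Theorem 1 and the memory thresholds derived from it are new.

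### 5.3. Scope

The results are worst-case statements. They do not conflict with gains observed on particular data sets. The margin must be small, or the dimension large, in terms of η and C.

Every example that is read counts as a fresh draw. Repeated passes over a stored training set, which Jiang et al. (2020) use to compute their weights α_t, are outside the model. A method whose sampling rule consults the whole ensemble, or all past support vectors, must count them as memory.

## 6. Conclusions

For noisy linear classification, fast rates require memory comparable to the statistical sample size. Below that size, the exponent of stochastic gradient descent is optimal under random flips. Under bounded or arbitrary noise, no fixed polynomial number of examples compensates for the missing memory at all margins or dimensions. Markov resampling and voting do not change these exponents.

Three questions remain open: the exact exponents at a given margin, the effect of several passes, and the extension of Corollary 2 to exponentially many examples.

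## Appendix A

Call a sequence of sets *triangular* if each set contains an element that lies in no earlier set.

**Lemma 1.** *A family of j-element sets with no triangular sequence of length r + 1 has at most $\binom{r+j}{j}$ members.*

*Proof.* We use induction on r + j. The cases j = 0 and r = 0 are immediate. Otherwise choose an element i of some member.

The members containing i, with i deleted, have no triangular sequence of length r + 1. The members avoiding i have none of length r, since a member containing i could be appended to it. The total is at most $\binom{r+j-1}{j-1}+\binom{r+j-1}{j}=\binom{r+j}{j}$. ∎

**Lemma 2.** *Under (H1), every function χ(w) with |χ| ≤ H satisfies*

$$\mathbb E_{z\sim P_0}\big(\mathbb E_w\chi(w)h_w(z)\big)^2\le H^2\xi.$$

*Proof.* The left side equals 𝔼_{w,w′}[χ(w)χ(w′) 𝔼_z h_w(z)h_{w′}(z)]. ∎

**Lemma 3** (Bonami, 1970). *If u is a polynomial of degree at most J on the uniform cube and q ≥ 2, then ‖u‖_q ≤ (q − 1)^{J/2}‖u‖₂.*

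We also use two standard facts for uniform w ∈ {−1,1}^m. Hoeffding's inequality gives P{⟨w, v⟩ ≥ s} ≤ exp(−s²/(2‖v‖²)) for s ≥ 0. Cramér's theorem gives p = exp(−mI(θ) + o(m)), where θ²/2 ≤ I(θ) ≤ (1 + θ²)θ²/2.

## Appendix B

**Proof of Proposition 1.** Put Λ = (Gn)^k. Inner products and norms in this proof are in L²(π). For a j-element set A ⊆ [t], let v_A(w) = ∏_{i∈A} h_w(z_i). For a possible value s of M, let ψ_s = ψ(·, s). Then

$$\mathbb E_0[\psi\,e_{j,t}]=\mathbb E_0\sum_A\langle\psi_M,v_A\rangle.$$

Let 𝓕_s be the random family of sets A with |⟨ψ_s, v_A⟩| > G^k ξ^{1/4}. The sets outside 𝓕_M contribute at most Λξ^{1/4} in absolute value.

*The families 𝓕_s are small.* Fix s, A and i ∈ A, and condition on all examples except z_i. By Lemma 2 and Markov's inequality, the conditional probability that A ∈ 𝓕_s is at most ξ^{1/2}.

Now fix a triangular sequence A₁, …, A_{r+1}. The last set contains an index on which the events for the earlier sets do not depend. Integrate over that example and repeat. This shows that all r + 1 sets lie in 𝓕_s with probability at most ξ^{(r+1)/2}.

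Take a union bound over s and over the sequences. By (3) and the definition of r, the probability that some 𝓕_s contains a triangular sequence of length r + 1 is at most

$$2^S(n^k\xi^{1/2})^{r+1}\le2^S\xi^{(r+1)/4}\le\xi^{1/4}.$$

This event contributes at most Λξ^{1/4}. Outside it, Lemma 1 gives $|\mathcal F_M|\le\binom{r+j}{j}$.

*The remaining terms add in squares.* Outside that event, since ‖ψ_M‖ ≤ 1,

$$\Big|\sum_{A\in\mathcal F_M}\langle\psi_M,v_A\rangle\Big|\le\Big\|\sum_{A\in\mathcal F_M}v_A\Big\|\le B_j+\sqrt{U_1}+\sqrt{U_2},$$

where

$$U_1=\sum_A G^{2k}\,\mathbf 1\{\|v_A\|^2>\kappa^j\},\qquad U_2=\sum_{A\ne A'}|\langle v_A,v_{A'}\rangle|.$$

These two sums run over all j-element subsets of [t], so they do not depend on M.

By (H2), 𝔼₀U₁ ≤ Λ²ξ. For A ≠ A′, apply Lemma 2 to an example whose index lies in A ∖ A′. This gives 𝔼₀|⟨v_A, v_{A′}⟩| ≤ G^{2k}ξ^{1/2}, and hence 𝔼₀U₂ ≤ Λ²ξ^{1/2}.

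By Jensen's inequality, the total is at most B_j + 4Λξ^{1/4} ≤ B_j + 4Λ^{−3}. ∎

**Proof of Proposition 2.** Write h_t = h_w(z_t). Expand the likelihood ratio, and group the index sets of size above k by their (k + 1)st smallest element:

$$\prod_{t=1}^n(1+h_t)=\sum_{j=0}^ke_{j,n}+\sum_{t=1}^ne_{k,t-1}\,h_t\prod_{i>t}(1+h_i).$$

Multiply by φ and take 𝔼₀. The left side becomes 𝔼φ.

Given w and z₁, …, z_{t−1}, the conditional expectation of φ h_t ∏_{i>t}(1 + h_i) depends only on (w, M_{t−1}). Call it ψ_t. Since h_t = (1 + h_t) − 1, it is the difference of two expectations of φ for a learner started at M_{t−1}. In the first, all remaining examples come from P_w. In the second, z_t comes from P₀ and the later examples come from P_w. Both lie in [0,1], so |ψ_t| ≤ 1. ∎

**Proof of Proposition 3.** We take θ² ≤ λ/2 and fix θ at the end. All estimates are for large m. By Cramér's theorem and Hoeffding's inequality,

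$$\ln(1/p)\le\theta^2m,\qquad e^{-\theta^2m/2}\le p^{1-\lambda/2-o(1)},\qquad \mathrm P(\mathcal K_w^c)\le p^{1-3\lambda}. \tag{7}$$

We construct the distributions for w = (1, …, 1), dropping the subscript. For general w we multiply x by w coordinatewise. Norms and inner products now refer to uniform x.

*Step 1: matching Fourier coefficients.* Let

$$J=\big\lfloor\lambda\ln(1/p)/\ln(1/\lambda)\big\rfloor.$$

Let 𝒫 be the space of permutation-invariant functions whose Fourier support lies in the levels at most J and at least m − J. Each u ∈ 𝒫 is an orthogonal sum u₁ + x₁⋯x_m u₂, where u₁ and u₂ have degree at most J. Lemma 3 with q = 1/λ gives

$$\|u\|_{1/\lambda}\le\sqrt2\,p^{-\lambda/2}\|u\|_2\le p^{-\lambda}\|u\|_2.$$

Let E be either 𝒜 or 𝒦^c. By Hölder's inequality and (7),

$$|\langle\mathbf 1_E,u\rangle|\le p^{1-5\lambda}\|u\|_2,\qquad \|u\mathbf 1_{\mathcal K^c}\|_2^2\le p^{1-7\lambda}\|u\|_2^2\le\tfrac12\|u\|_2^2.$$

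So (u, u′) ↦ ⟨u**1**_𝒦, u′⟩ is an inner product on 𝒫. There is therefore u_E ∈ 𝒫 such that

$$D_E=\mathbf 1_E-u_E\mathbf 1_{\mathcal K}$$

is orthogonal to 𝒫. Pairing D_E with u_E gives ‖u_E‖₂ ≤ 2p^{1−5λ}.

Each Hamming layer in 𝒦 is at least as large as each layer in 𝒜. Its measure is therefore at least p/(m + 1) ≥ p². Since u_E is constant on layers,

$$\max_{\mathcal K}|u_E|\le p^{-2\lambda}\|u_E\|_{1/\lambda}\le2p^{1-8\lambda}\le p^{1-9\lambda}. \tag{8}$$

The function D_E is permutation invariant. So all its Fourier coefficients vanish in the levels at most J and at least m − J. In particular, it has mean zero.

*Step 2: the distributions.* Define densities relative to uniform x and counting measure on y by

$$\rho(x,y)=\nu(y)\big(1-D_{\mathcal K^c}(x)\big)+\nu(-y)D_{\mathcal A}(x),$$

$$\rho'(x,y)=\frac{1-p}{\mathrm P(\mathcal K)}\,\nu(y)\mathbf 1_{\mathcal K}(x)+\nu(-y)\mathbf 1_{\mathcal A}(x).$$

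Both have total mass one, equal ν(−y) on 𝒜, and vanish outside 𝒜 ∪ 𝒦. By (7) and (8), both equal ν(y) + O(p^{1−9λ}) on 𝒦. The hyperplane ⟨w, x⟩/m = (1 − λ/2)θ separates 𝒜 from 𝒦 with margin λθ/2. This proves (i) and (ii).

Relative to P₀, the perturbation of ρ is

$$h(x,y)=-D_{\mathcal K^c}(x)+\frac{\nu(-y)}{\nu(y)}D_{\mathcal A}(x).$$

It satisfies

$$|h|\le4,\qquad h^2\le16(\mathbf 1_{\mathcal K^c}+p). \tag{9}$$

*Step 3: condition (H1).* For I ⊆ [m], let c_I = Σ_y ν(y) ĥ_y(I)², where ĥ_y denotes the Fourier transform of h(·, y). Then

$$\mathbb E_{z\sim P_0}h_w(z)h_{w'}(z)=\sum_Ic_I\prod_{i\in I}w_iw_i'.$$

The numbers c_I depend only on |I| and sum to at most 16. They vanish unless J < |I| < m − J. Hence $c_I\le16/\binom mJ$.

By Parseval's identity, the left side of (H1) under the uniform prior is at most

$$\Big(\sum_Ic_I^2\Big)^{1/2}\le16\binom mJ^{-1/2}\le16(J/m)^{J/2}\le16\,\theta^J.$$

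The prior π_{x₀} has density at most 1/p. So under either prior the left side is at most

$$p^{\,\lambda\ln(1/\theta)/\ln(1/\lambda)-2-o(1)}. \tag{10}$$

*Step 4: condition (H2).* Fix x₀, and draw x₁, …, x_j uniformly, where j ≤ k. By Hoeffding's inequality and (7), all pairs among x₀, …, x_j satisfy |⟨x_i, x_l⟩| ≤ λm/k, except with probability at most

$$k(k+1)\,p^{\lambda^2/(2k^2\theta^2)}. \tag{11}$$

Suppose that these inequalities hold, and take any s ≥ 1 of the points. Every signed sum v of them has ‖v‖² ≤ sm(1 + λ). If all s points lie outside 𝒦_w, then some signed sum has ⟨w, v⟩ ≥ s(1 − λ)θm. For uniform w this has probability at most

$$2^s\exp\Big(-\frac{s(1-\lambda)^2\theta^2m}{2(1+\lambda)}\Big)\le p^{(1-4\lambda)s}.$$

Under π_{x₀}, take s points among x₁, …, x_j, add x₀ to them, and divide by p. The resulting bound is

$$p^{(1-4\lambda)(s+1)-1}\le p^{(1-8\lambda)s}.$$

Expanding the product of the bounds (9), we obtain under either prior

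$$\mathbb E_w\prod_{i\le j}h_w(z_i)^2\le\big[16(p^{1-8\lambda}+p)\big]^j\le p^{(1-9\lambda)j}.$$

Finally, choose θ so small that (10) and (11) are at most p^a for large m. ∎

## Appendix C

**Proof of Theorem 1.** Fix the seed. Apply Proposition 1 to each of the n remainder terms in Proposition 2. This gives (5). Applying it also to the terms with 1 ≤ j ≤ k gives (6), because 4(n + k)(Gn)^{−3k} ≤ 8/n. Then average over the seed. ∎

**Proof of Theorem 2.** Set

$$\lambda=\eta/20,\qquad C'=C+2,\qquad k=\lceil2(C'+1)/\lambda\rceil,\qquad a=16kC'+1.$$

Take θ from Proposition 3, and let γ = λθ/2. Choose m maximal subject to p ≥ 15ε. Then p = ε^{1+o(1)} and m = O(ln(1/ε)).

For small ε we have S ≤ p^{−1+10λ}. A learner may ignore examples, so we can assume n = ⌊p^{−C′}⌋. Condition (3) holds with ξ = p^a. By (4), B_j ≤ (2p^λ)^{j/2}. The right side of (6) is therefore o(1), uniformly over the priors in Proposition 3(iii).

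Consider the probability that the learner predicts +1 at the query point x₀, in three experiments.

- Let β₀ be this probability when x₀ is uniform and the examples come from P₀.
- Let β₁ be this probability when x₀ and w are uniform and independent, and the examples come from ρ_w.
- Let β₂ be this probability when w is uniform, x₀ is uniform on 𝒜_w, and the examples come from ρ_w.

In the third experiment x₀ is marginally uniform, and w has conditional law π_{x₀}. Applying (6) for each fixed x₀ gives β₁ = β₀ + o(1) and β₂ = β₀ + o(1).

By (1) and Proposition 3(i), the excess risk averaged over w is at least

$$\frac13\max\Big\{p(1-\beta_2),\ \frac{\beta_1-p^{1-3\lambda}}2\Big\}\ge\frac p7. \tag{12}$$

Here we use the first term if β₀ ≤ 1/2, and the second otherwise. Since p/7 > ε, some w gives the claim. ∎

**Proof of Theorem 3.** Use the preceding construction with C = 1. Put γ₀ = λθ/2 and n₀ = ⌊p^{−2+19λ}⌋. By Proposition 3(ii) and Pinsker's inequality, the laws of n₀ examples from ρ_w and from ρ′_w differ by o(1) in total variation. So (12) also holds for ρ′_w, for every learner with S ≤ ε^{−1+η} and at most n₀ examples.

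Let Q = ⌊(γ₀/γ)²⌋. Place Q copies of the problem on disjoint blocks of coordinates, with independent uniform parameters w₁, …, w_Q, and take their uniform mixture. The unit normal (w₁, …, w_Q)/√(Qm), with threshold (1 − λ/2)θ/√Q, gives margin γ₀/√Q ≥ γ. The noise still consists of random flips.

For small ε we have γ^{−2}ε^{−2+η} ≤ Qn₀/2, uniformly in γ ≤ γ₀. With probability at least 1/2, therefore, at most n₀ examples fall in the block of the query point.

Condition on the block of the query point, on the block of each example, and on the parameters and examples of the other blocks. All these data can be absorbed into the transition functions. What remains is an S-bit learner for a single copy. Hence the average excess risk is at least p/14 > ε. ∎

**Proof of Theorem 4.** Let λ = η/10 and k = ⌈(C + 1)/(3λ)⌉, and assume n = ⌊ε^{−C}⌋. Let d = ⌈16kC/λ⌉ + 1. By Bertrand's postulate, choose an odd prime q of order ε^{−λ}.

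Let x be uniform on {0, …, q − 1}^d, and let w be a uniform nonzero point of the same grid. Put

$$f_w(x)=\cos\big(2\pi\langle w,x\rangle/q\big),\qquad\sigma=8dq^2\varepsilon,\qquad\mathbb E[y\mid x]=\sigma f_w(x).$$

Under P₀, let the label be uniform. Then h_w = σyf_w(x), and we may take G = 1 and κ = σ². The functions f_w and f_{w′} are orthogonal unless w′ ≡ ±w mod q. So the family is (k, σ², ξ)-hidden with ξ = 2/(q^d − 1), and (3) holds for small ε. Since Sκ = O(ε^{6λ}), the right side of (6) is O(ε^{3λ}).

Let ŷ be the prediction at x₀. Apply (6) to φ = (1 + ŷf_w(x₀))/2, and average over x₀. Since 𝔼_{x₀}|𝔼_w f_w(x₀)| = 2q^{−d}, we get

$$\mathbb E[\hat y f_w(x_0)]=O(\varepsilon^{3\lambda}).$$

The average misclassification rate of the learner is therefore at least 1/2 − O(σε^{3λ}) = 1/2 − o(ε).

It remains to find a good halfspace. The integer ⟨w, x⟩ takes at most dq² values, and 𝔼|f_w| ≥ 𝔼f_w² = 1/2. So some integer s satisfies

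$$\big|\mathbb E[f_w\mathbf 1\{\langle w,x\rangle=s\}]\big|\ge\frac1{2dq^2}.$$

The two halfspaces sign(⟨w, x⟩ − s ± 1/2) differ by twice this indicator. One of them, or its negative, thus has correlation at least 1/(2dq²) with f_w. Its misclassification rate is at most 1/2 − σ/(4dq²) = 1/2 − 2ε. The average excess risk is at least (2 − o(1))ε. ∎

**Proof of Corollary 1.** Apply Theorems 3, 2 and 4 to (a), (b) and (c), respectively, with η/4 in place of η and 2C in place of C. Take ε to be the claimed lower bound. In (2) we have b = O(ln(1/ε)), so the memory and sample conditions hold once ε is small. ∎

**Proof of Corollary 2.** Let P₀ be uniform, so that h_w(x, y) = 2ε(−1)^{y+⟨w,x⟩}. For every k, the family is (k, 4ε², 2^{−d})-hidden with G = 1.

Take k = ⌊d/(16 log₂ n)⌋, so that (3) holds. For large d we have k ≥ 0.6√d and S ≤ dk/(200ε²). Since r ≤ 4S/d + 1,

$$B_k^2\le\Big[\frac{4e\varepsilon^2(r+k)}k\Big]^k\le\Big[4e\varepsilon^2\Big(2+\frac{4S}{dk}\Big)\Big]^k\le2^{-k}.$$

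Let φ indicate that the output equals w. Then 𝔼₀φ ≤ 2^{−d} and Σ_{j≤k}|e_{j,n}| ≤ 2n^k. By (5),

$$\mathbb E\varphi\le2^{1-d}n^k+n2^{-k/2}+4n^{-2k}=2^{-\Omega(\sqrt d)}.$$

∎
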